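# A STANDARD REFORMULATION OF ILL-POSED BILEVEL PROGRAMS WITHOUT SPURIOUS LOCAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zemkoho showed that the original optimistic bilevel program is locally equivalent to a set-valued optimization problem, whereas the standard optimistic program can have additional local solutions. We prove that the set-valued problem is locally and globally equivalent to an explicit standard optimistic program with real-valued objective functions. No continuity, convexity or definability is assumed. The new program carries three weighted copies of the original variables, and every copy with positive weight at a local solution solves the original problem locally. Compactness of the feasible set is preserved. Within a class of compact reformulations that evaluate the leader's objective and its derivatives only at the copies, we show that two copies do not suffice. In the same class, no finite number of copies allows a continuous recovery of solutions and their values for all smooth objectives, although three copies do so for analytic data on a box. We also obtain a necessary and sufficient stationarity condition, and extensions to pessimistic and multiobjective programs.

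## 1. INTRODUCTION

A bilevel program is called ill-posed when the follower can have several optimal responses to one decision of the leader. Let $X\subseteq\mathbb R^n$ and $K(x)\subseteq\mathbb R^m$ be the feasible sets of the two players, let $F$ and $f$ be their objective functions, and put

$$S(x):=\arg\min_y\{f(x,y):y\in K(x)\},\qquad M:=\{(x,y):x\in X,\ y\in S(x)\}.$$

We suppose that $M\ne\emptyset$. A leader who can count on cooperation faces the original optimistic problem

$$(\mathrm P_o)\qquad \min_{x\in X}\ \varphi_o(x):=\min_y\{F(x,y):y\in S(x)\}.$$

A leader who cannot faces the pessimistic problem $(\mathrm P_p)$, whose objective $\varphi_p$ has a maximum in place of the inner minimum. Whenever one of these problems is mentioned, its inner extremum is assumed to be attained for all $x\in X$. Most of the literature replaces $(\mathrm P_o)$ by the standard optimistic problem

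$$(\mathrm P)\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad (x,y)\in M.$$

This replacement is harmless for global solutions but not for local ones. Take the lower-level problem of Lucchetti et al. [10] and a linear upper-level objective:

$$F(x,y):=x,\qquad X:=[-1,1],\qquad S(x):=\arg\min_y\{-xy:y\in[0,1]\}.\tag{1.1}$$

Every point $(0,y)$ with $0<y\le1$ is a local solution of $(\mathrm P)$. Yet $\varphi_o(x)=x$, so $0$ is not a local solution of $(\mathrm P_o)$.

To avoid such spurious solutions, Zemkoho [15] considered the set-valued problem

$$(\mathrm P_s)\qquad \min_{x\in X}\ \mathcal F(x):=F(x,S(x)).$$

A pair $(\bar x,\bar z)$ with $\bar x\in X$ and $\bar z\in\mathcal F(\bar x)$ is a *local Pareto optimal solution* if, for some neighborhood $U$ of $\bar x$,

$$F(x,y)\ge\bar z\quad\text{for all }(x,y)\in M\text{ with }x\in U.\tag{1.2}$$

It is *global* if one can take $U=\mathbb R^n$. The main result [15, Theorem 2.2] states that $\bar x$ solves $(\mathrm P_o)$ locally (resp. globally) if and only if some pair $(\bar x,\bar z)$ is a local (resp. global) Pareto optimal solution of $(\mathrm P_s)$. A necessary optimality condition is then derived in [15, Theorem 2.3]. The price of this equivalence is a set-valued objective, so that the problem is no longer of the form $(\mathrm P)$. Further solution concepts for $(\mathrm P_s)$ are compared in [12].

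The known ways of staying within the form $(\mathrm P)$ need an extra hypothesis. One either assumes inner semicontinuity of the map of optimistic responses [4], or verifies local optimality at all of these responses. Benko and Mehlitz [1] study this phenomenon for general implicit variables. It also affects the lower-level multipliers in the Karush-Kuhn-Tucker (KKT) reformulation [3]. Levin, Kileel and Boumal [9] explain the obstruction: a parametrization preserves local minimizers for all objectives exactly when it is open.

The aim of this paper is to obtain the equivalence of [15], in the same generality, with a problem of the form $(\mathrm P)$. The results are as follows.

- For arbitrary data, $(\mathrm P_s)$ is locally and globally equivalent to an explicit standard optimistic program with $4n+4$ upper-level and $3m$ lower-level variables (Theorem 2.2). Solutions are read off from three weighted copies of $(x,y)$.
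- Compactness is inherited. For inequality constraints on a box, so are polynomial data, any prescribed finite order of smoothness, and convexity in the follower's variable (Proposition 2.3).
- Within the class of compact models defined in Subsection 2.2, three copies are necessary. Moreover, no such model recovers solutions and their values continuously for all $C^\infty$ objectives (Theorem 2.6). For analytic data on a box, continuous recovery is possible (Theorem 2.5).

To our knowledge, no reformulation with these properties was known. Several ingredients are borrowed. Weighted copies go back to Gamkrelidze's sliding regimes [6]. Haeffele and Vidal [7] showed that, in positively homogeneous models, a local minimizer with a vanishing block is global; see also the conic parametrization of Chizat [2]. We add a penalty that forces a block to vanish at *every* local minimizer, and a variable radius that makes the resulting test global in $y$ but only local in $x$.

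Section 2 contains these results, their consequences for KKT and pessimistic models, and an optimality condition. Section 3 treats vector-valued objectives at both levels. Examples follow in Section 4, and limitations are discussed in Section 5.

## 2. OPTIMISTIC BILEVEL OPTIMIZATION

Unless stated otherwise, $F$ and $f$ are arbitrary real-valued functions, and $X$ and $K(x)$ are arbitrary sets.

### 2.1. Relationships with the standard model

Fix an integer $d\ge1$ and a closed convex set $B\supseteq X$, and let $\rho\in[0,\infty]$ be the diameter of $B$. For a function $h$ and $s>0$, put

$$h^\sharp(s,w):=s^d\,h(w/s),\qquad K^\sharp(s,\xi):=s\,K(\xi/s).$$

For $s=0$, put $h^\sharp(0,w):=0$ and $K^\sharp(0,\xi):=\{0\}$.

The new leader chooses $x\in\mathbb R^n$, $r\in\mathbb R$, $s\in\mathbb R^3$ and $\xi_1,\xi_2,\xi_3\in\mathbb R^n$ subject to

$$x\in B,\quad 0\le r\le\rho,\quad s\ge0,\quad \sum_{i=1}^3s_i^d=1,\quad \xi_i\in s_iX,\quad \|\xi_i-s_ix\|\le rs_i\quad(i=1,2,3).\tag{2.1}$$

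The new follower solves

$$\min_{\eta_1,\eta_2,\eta_3}\ \sum_{i=1}^3f^\sharp(s_i,\xi_i,\eta_i)\quad\text{s.t.}\quad\eta_i\in K^\sharp(s_i,\xi_i)\quad(i=1,2,3).\tag{2.2}$$

With $\omega:=(x,r,s,\xi,\eta)$, the reformulation is the standard optimistic program

$$(\widetilde{\mathrm P})\qquad\min_\omega\ J(\omega):=\sum_{i=1}^3F^\sharp(s_i,\xi_i,\eta_i)+(s_1s_2s_3)^{2d}\quad\text{s.t. (2.1) holds and }\eta\text{ solves (2.2).}$$

Since (2.2) is separable, the feasible set of $(\widetilde{\mathrm P})$ is

$$Z=\{\omega:\ \text{(2.1) holds and }(\xi_i,\eta_i)\in s_iM\text{ for }i=1,2,3\}.\tag{2.3}$$

We call $x$ the *center*, $r$ the *radius* and $\lambda_i:=s_i^d$ the *weights*. If $s_i>0$, we call $(x_i,y_i):=(\xi_i,\eta_i)/s_i$ an *active copy*. It belongs to $M$ and satisfies $\|x_i-x\|\le r$. In these terms,

$$J(\omega)=\sum_{i\text{ active}}\lambda_iF(x_i,y_i)+(\lambda_1\lambda_2\lambda_3)^2.\tag{2.4}$$

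If the copies are held fixed, $\omega$ depends continuously on the center, the radius and the weights. This remains true when a weight tends to zero, and the limit point then does not depend on the corresponding copy.

For $(\bar x,\bar y)\in M$, let $\omega(\bar x,\bar y,r)$ be the point with center $\bar x$, radius $r$, weights $(1,0,0)$ and first copy $(\bar x,\bar y)$.

For later use, we state the key lemma for the slightly more general objective

$$J_\psi(\omega):=J(\omega)+\sum_{i\text{ active}}\lambda_i\,\psi(\|x_i-x\|^2),$$

where $\psi:[0,\infty)\to[0,\infty)$ satisfies $\psi(0)=0$. The main theorem uses $\psi=0$.

**Lemma 2.1.** *Let $\omega$ be a local minimizer of $J_\psi$ on $Z$, with center $x$, radius $r$ and value $\bar z$. Put $c(x',y'):=F(x',y')+\psi(\|x'-x\|^2)$. Then:*

*(a) At least one weight is zero.*

*(b) There is $r'>r$ such that $c(x',y')\ge\bar z$ for all $(x',y')\in M$ with $\|x'-x\|\le r'$. Equality holds at every active copy.*

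*Proof.* (a) Suppose that all weights are positive. Choose $e\in\mathbb R^3\setminus\{0\}$ with

$$\sum_ie_i=0\qquad\text{and}\qquad\sum_ie_i\,c(x_i,y_i)=0.$$

Replace $\lambda$ by $\lambda+te$, keeping the center, radius and copies fixed. For small $|t|$ this is a continuous curve in $Z$, along which

$$J_\psi=\text{const}+\prod_i(\lambda_i+te_i)^2.$$

The logarithm of the product is strictly concave in $t$. Hence $t=0$ is not a local minimizer, a contradiction.

(b) The function $J_\psi$ does not depend on the radius. If $r<\rho$, we can therefore increase the radius to some $r'\in(r,\rho]$ and obtain a point $\omega'$ that is still a local minimizer. If $r=\rho$, put $\omega':=\omega$ and $r':=r+1$; every point of $X$ then lies within distance $r$ of $x$. In both cases, any $(x',y')\in M$ with $\|x'-x\|\le r'$ is admissible as a copy at the center and radius of $\omega'$.

By (a), some weight $\lambda_j$ is zero, and so $\bar z=\sum_{i\text{ active}}\lambda_ic(x_i,y_i)$. For $\mu\in(0,1)$, take $(x',y')$ as the $j$-th copy with weight $\mu$, and multiply the other weights by $1-\mu$. The resulting point $\omega_\mu\in Z$ tends to $\omega'$ as $\mu\downarrow0$. The product of its weights is at most $\mu$. Thus, for small $\mu$,

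$$\bar z\le J_\psi(\omega_\mu)\le(1-\mu)\bar z+\mu\,c(x',y')+\mu^2.$$

Subtracting $\bar z$, dividing by $\mu$ and letting $\mu\downarrow0$ gives $c(x',y')\ge\bar z$.

In particular, $c\ge\bar z$ at the active copies. Their weighted average is $\bar z$, so equality holds at each of them. $\square$

We can now prove the main result.

**Theorem 2.2.** *The following statements hold for arbitrary data.*

*(a) Let $\omega$ be a local (resp. global) optimal solution of $(\widetilde{\mathrm P})$. Then every active copy satisfies $F(x_i,y_i)=J(\omega)$, and $(x_i,J(\omega))$ is a local (resp. global) Pareto optimal solution of $(\mathrm P_s)$.*

*(b) Let $(\bar x,\bar z)$ be a local (resp. global) Pareto optimal solution of $(\mathrm P_s)$, and let $\bar y\in S(\bar x)$ satisfy $F(\bar x,\bar y)=\bar z$. Then, for all sufficiently small $r\in[0,\rho]$, the point $\omega(\bar x,\bar y,r)$ is a local (resp. global) optimal solution of $(\widetilde{\mathrm P})$ with value $\bar z$.*

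*Consequently, $\bar x$ is a local (resp. global) optimal solution of $(\mathrm P_o)$ if and only if $\bar x=x_i$ for an active copy of a local (resp. global) optimal solution of $(\widetilde{\mathrm P})$.*

*Proof.* For the local part of (a), apply Lemma 2.1 with $\psi=0$. Since $\|x_i-x\|\le r<r'$, the ball with center $x$ and radius $r'$ is a neighborhood of each active $x_i$. This gives (1.2).

For the local part of (b), let (1.2) hold on the open ball of radius $\delta$ around $\bar x$, and take $r<\delta$. If $\omega'\in Z$ is close to $\omega(\bar x,\bar y,r)$, its center $x'$ and radius $r'$ satisfy $\|x'-\bar x\|+r'<\delta$. All its active copies then have $F\ge\bar z$, and (2.4) yields $J(\omega')\ge\bar z$.

Finally, (2.4) and the identity $J(\omega(x,y,r))=F(x,y)$ show that $\inf_ZJ=\inf_MF$. This gives both global statements. The last assertion follows from [15, Theorem 2.2], whose proof uses only that the inner minimum is attained. $\square$

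The relationships between the models are thus

$$(\mathrm P_o)\iff(\mathrm P_s)\iff(\widetilde{\mathrm P}),$$

both locally and globally. Next we show that the new problem inherits the structure of the old one.

**Proposition 2.3.** *(a) Let $F$ be continuous, let $M$ be closed, and let $M\cap(A\times\mathbb R^m)$ be bounded for each bounded set $A$. Then $Z$ is closed and $J$ is continuous on $Z$. If $M$ and $B$ are compact, so is $Z$.*

*(b) Let $B=[-R,R]^n$ and*

$$X=\{x\in[-R,R]^n:G(x)\le0\},\qquad K(x)=\{y\in[-R,R]^m:g(x,y)\le0\},\tag{2.5}$$

*with all functions defined on the whole space. For $s_i\ge0$, the constraints $\xi_i\in s_iX$ and $\eta_i\in K^\sharp(s_i,\xi_i)$ are equivalent to*

$$\|(\xi_i,\eta_i)\|_\infty\le Rs_i,\qquad G^\sharp(s_i,\xi_i)\le0,\qquad g^\sharp(s_i,\xi_i,\eta_i)\le0.$$

*On the cone $\{(s,w):s\ge0,\ \|w\|_\infty\le Rs\}$, the function $h^\sharp$ agrees with a polynomial if $h$ is a polynomial of degree at most $d$. It agrees there with a $C^q$ function if $h\in C^q$ and $q<d$. If $h$ is convex (resp. affine) in $y$, then $h^\sharp$ is convex (resp. affine) in $\eta$.*

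*Proof.* (a) Let $\omega^\nu\in Z$ converge to $\omega$. If $s_i>0$, the $i$-th copies converge in $M$.

Suppose that $s_i=0$. Whenever the $i$-th copy is active, we have $\|x_i^\nu\|\le\|x^\nu\|+r^\nu$, so these copies stay in a compact subset of $M$. Hence $(\xi_i^\nu,\eta_i^\nu)\to0$ and $F^\sharp(s_i^\nu,\xi_i^\nu,\eta_i^\nu)\to0$.

It follows that $\omega\in Z$ and $J(\omega^\nu)\to J(\omega)$. If $M$ and $B$ are bounded, then so is $Z$.

(b) The description of the constraints and the convexity statement follow from the definitions. For a polynomial $h$, the function $h^\sharp$ agrees on the cone with the homogenization of $h$ of degree $d$.

For $h\in C^q$, multiply $h$ by a smooth compactly supported function equal to $1$ on the box. This does not change $h^\sharp$ on the cone. For $s>0$, each derivative of $h^\sharp$ of order $j\le q$ has the form $s^{d-j}h_j(w/s)$, with $h_j$ continuous and compactly supported. It tends to zero uniformly as $s\downarrow0$. So the extension by zero to $s\le0$ is of class $C^q$. $\square$

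The proofs of Lemma 2.1, Theorem 2.2 and Proposition 2.3(a) use only the description (2.3). They remain valid for any nonempty set $M$ over $X$, with $S(x)$ understood as its fiber at $x$. We apply this to two other models.

The first is the KKT reformulation, given by

$$M_c:=\{(x,(y,v)):x\in X,\ \nabla_yf(x,y)+\nabla_yg(x,y)^\top v=0,\ 0\le v\perp-g(x,y)\ge0\}.$$

The second is Zeng's reformulation [16] of the pessimistic problem, given by

$$M_p:=\Big\{(x,(y',y)):x\in X,\ y'\in K(x),\ y\in\arg\max_w\{F(x,w):w\in K(x),\ f(x,w)\le f(x,y')\}\Big\}.$$

See [8, 13] for related pessimistic models. In both cases the objective is $F(x,y)$.

**Corollary 2.4.** *(a) Let $X$ and $B$ be compact, and let the sets $K(x)=\{y:g(x,y)\le0\}$, $x\in X$, be uniformly bounded. Let $f$ and $g$ be $C^1$ and convex in $y$, and let Slater's condition hold for each $x\in X$. With $M_c$ in place of $M$, the construction gives a single-level program with complementarity constraints and a compact feasible set. It is equivalent to $(\mathrm P_o)$ in the sense of Theorem 2.2.*

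*(b) With $M_p$ in place of $M$, the construction gives a standard optimistic bilevel program that is equivalent to $(\mathrm P_p)$ in the sense of Theorem 2.2. Only attainment of $\varphi_p(x)$ for all $x\in X$ is required.*

*Proof.* (a) By convexity and Slater's condition, $M_c$ projects onto $M$. So the minimum of $F$ over its fiber at $x$ is $\varphi_o(x)$, and Theorem 2.2 applies.

The set $M_c$ is closed. If it were unbounded, normalizing the multipliers and passing to a limit would give $x\in X$, $y$ and $0\ne v\ge0$ with $\nabla_yg(x,y)^\top v=0$ and $v^\top g(x,y)=0$. The convex function $v^\top g(x,\cdot)$ would then be nonnegative, contradicting Slater's condition. Hence $M_c$ is compact, and so is $Z$.

As in Proposition 2.3(b), each block is described by a bound and the $\sharp$-version of the KKT system.

(b) For $y'\in K(x)$, the feasible set of the maximization problem in $M_p$ contains $S(x)$. It equals $S(x)$ when $y'\in S(x)$. So the minimum of $F$ over the fiber of $M_p$ at $x$ is $\varphi_p(x)$, and Theorem 2.2 applies.

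To see the bilevel form, let the leader also choose $\eta_i'\in K^\sharp(s_i,\xi_i)$. The follower maximizes $\sum_iF^\sharp(s_i,\xi_i,\eta_i)$ subject to $\eta_i\in K^\sharp(s_i,\xi_i)$ and $f^\sharp(s_i,\xi_i,\eta_i)\le f^\sharp(s_i,\xi_i,\eta_i')$. $\square$

In Theorem 2.2, the solution is read from an active copy, for instance one of largest weight. This rule is discontinuous. For analytic data, the center can be used instead.

We need one known fact [5]. The structure $\mathbb R_{\rm an}$, generated by the semialgebraic sets and the restrictions of analytic functions to compact boxes, is polynomially bounded. That is, every definable $h:(0,\infty)\to\mathbb R$ satisfies $|h(t)|\le t^N$ for some $N$ and all large $t$.

**Theorem 2.5.** *Assume (2.5) with $F,f,G,g$ real analytic, and let $\psi(\tau):=e^{-1/\tau}$ for $\tau>0$. Then $(\bar x,\bar z)$ is a local Pareto optimal solution of $(\mathrm P_s)$ if and only if $J_\psi$ has a local minimizer on $Z$ with center $\bar x$ and value $\bar z$.*

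*Proof.* We have $J_\psi\ge J$, with equality at $\omega(\bar x,\bar y,0)$. So necessity follows from Theorem 2.2(b).

Conversely, let $\omega$ be a local minimizer with center $\bar x$ and value $\bar z$. By Lemma 2.1, the value does not change if $\lambda$ is replaced by weights $\lambda'$ with the same support. For $\lambda'$ near $\lambda$, the new point is therefore again a local minimizer. Put

$$a_i:=\psi'(\|x_i-\bar x\|^2)(x_i-\bar x),\qquad a:=\sum_{i\text{ active}}\lambda_i'a_i.$$

Since $B$ is convex, $\bar x+ta\in B$ for small $t>0$. Move the center to $\bar x+ta$ and the radius to $\min\{\rho,r+t\|a\|\}$, keeping the copies fixed. This preserves feasibility, and the derivative of $J_\psi$ at $t=0$ is $-2\|a\|^2$. Hence $a=0$ for all such $\lambda'$, which forces every $a_i=0$. As $\psi'>0$ on $(0,\infty)$, all active copies satisfy $x_i=\bar x$.

Lemma 2.1(b) now gives $\bar z\in\mathcal F(\bar x)$ and, for small $t>0$,

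$$\gamma(t):=\sup\big\{\min\{1,\bar z-F(x,y)\}:(x,y)\in M,\ \|x-\bar x\|\le t\big\}\le e^{-1/t^2}.$$

The set $M$ and the function $\gamma$ are definable in $\mathbb R_{\rm an}$. If (1.2) failed for every neighborhood, $\gamma$ would be positive on $(0,\infty)$. Polynomial boundedness of $1/\gamma(1/t)$ would then give $\gamma(t)\ge t^N$ for small $t$, a contradiction. $\square$

### 2.2. Limits of the reformulation

We now show that neither the third copy nor the discontinuous recovery rule can be avoided in general. A very simple lower-level problem suffices. For $k\ge1$, let

$$X:=[-1,2],\quad K(x):=[0,k],\quad f(x,y):=\prod_{a=0}^k(y-a)^2,\quad\text{so that}\quad S(x)=Y:=\{0,\dots,k\}.\tag{2.6}$$

A *$k$-copy model* for a given set $M$ consists of:

- a compact metric space $\Omega$;
- open sets $A_1,\dots,A_k\subseteq\Omega$ and continuous maps $(x_i,y_i):A_i\to M$, the $i$-th copy being *active* on $A_i$;
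- functions $\Phi(\cdot,F):\Omega\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, one for each $C^\infty$ objective $F$.

We require two properties.

**(M1)** For all $F,H\in C^\infty$, the function $(\omega,\varepsilon)\mapsto\Phi(\omega,F+\varepsilon H)$ is lower semicontinuous.

**(M2)** $\Phi(\omega,F)=\Phi(\omega,F')$ whenever $F-F'$ vanishes to infinite order at every active copy of $\omega$.

Local minimizers are understood to have finite value. A model may depend on the lower-level problem in any way, and the value $+\infty$ allows for constraints involving $F$. For compact $M$ and $B$, problem $(\widetilde{\mathrm P})$ is a 3-copy model.

By (M1) and compactness, we have the following *persistence property*. If $\Phi(\cdot,F)>v$ on a compact set, then $\Phi(\cdot,F+\varepsilon H)>v$ on that set for all small $\varepsilon$.

**Theorem 2.6.** *Consider a $k$-copy model for (2.6).*

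*(a) If $k=2$, there are $F\in C^\infty$ and a local minimizer of $\Phi(\cdot,F)$ at which no active $x_i$ is a local optimal solution of $(\mathrm P_o)$.*

*(b) For any $k$, there is no continuous map $\pi:\Omega\to X$ such that the following hold for all $F\in C^\infty$:*

- *(E1) $\min_\Omega\Phi(\cdot,F)=\min_MF$;*
- *(E2) for each local minimizer $\omega$ of $\Phi(\cdot,F)$, the pair $(\pi(\omega),\Phi(\omega,F))$ is a local Pareto optimal solution of $(\mathrm P_s)$.*

*Proof.* We call $y_i$ the response of the $i$-th copy. Since $Y$ is discrete, an active copy stays active with the same response near any given point. For $A\subseteq Y$, let $\chi_A(y)\ge0$ be a smooth function equal to $1$ near $A$ and to $0$ near $Y\setminus A$.

**(a)** Suppose that the assertion is false. We first show that every local minimizer $\omega$, for any $F$, has exactly one active copy. It has at least one by assumption. If it has two, choose $c\in Y\setminus\{y_1,y_2\}$ and $x'\in X\setminus\{x_1,x_2\}$, and put

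$$F':=(1-\chi_{\{c\}})F+\chi_{\{c\}}\cdot\big((x-x')^2-T\big).$$

By (M2), $\Phi(\cdot,F')=\Phi(\cdot,F)$ near $\omega$, so $\omega$ is a local minimizer for $F'$. For large $T$, the only local solution of $(\mathrm P_o)$ with objective $F'$ is $x'$. This is a contradiction.

Now take $F_0(x,y):=x^2$. Let $v$ be the minimum of $\Phi(\cdot,F_0)$ and $\Omega_0$ the compact set of its global minimizers. For $a\in Y$, let $O_a$ be the open set of points having an active copy with response $a$. The three sets $\Omega_0\cap O_a$ partition $\Omega_0$ and are relatively open, so each is compact.

Choose $a$ with $\Omega_0\cap O_a\ne\emptyset$, and an open set $V$ with $\Omega_0\cap O_a\subseteq V$ and $\overline V\subseteq O_a$. Then $\Phi(\cdot,F_0)>v$ on $\partial V$. Choose $b\in Y\setminus\{a\}$ and put

$$F_\varepsilon:=F_0-\varepsilon(2+x)\chi_{\{b\}}.$$

For small $\varepsilon>0$, persistence gives $\Phi(\cdot,F_\varepsilon)>v$ on $\partial V$. By (M2), $\Phi(\cdot,F_\varepsilon)=v$ on $\Omega_0\cap O_a$. So the minimum of $\Phi(\cdot,F_\varepsilon)$ over $\overline V$ is at most $v$ and is attained at some $\omega\in V$, which is a local minimizer.

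The only active copy of $\omega$ has response $a$. Hence $\Phi(\omega,F_0)=\Phi(\omega,F_\varepsilon)\le v$, and $\omega\in\Omega_0$. The active $x_i$ must therefore be a local solution of $(\mathrm P_o)$ for both $F_0$ and $F_\varepsilon$. The corresponding functions $\varphi_o$ are $x^2$ and $x^2-\varepsilon(2+x)$. Their only local minimizers are $0$ and $\varepsilon/2$, respectively, a contradiction.

**(b)** Suppose that $\pi$ exists. Let $C\subseteq[0,1]$ be the Cantor set, and let $\theta\ge0$ be a smooth function with zero set $C$. Let $Y(\omega)$ be the set of responses of the active copies of $\omega$. Since $|Y|=k+1$, we have $Y(\omega)\ne Y$.

Call a triple $(F,I,\omega)$ *admissible* if $F\in C^\infty$, $I\subseteq X$ is a compact interval, and

- $F(x,y)\ge\theta(x)$ on $I\times Y$, with equality for $y\notin Y(\omega)$;
- $\pi(\omega)\in\operatorname{int}I$, $\ \Phi(\omega,F)=0$, and $\Phi(\cdot,F)\ge0$ on $\pi^{-1}(I)$.

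For such a triple, $\varphi_o=\theta$ on $I$. Every zero of $\Phi(\cdot,F)$ in $\pi^{-1}(\operatorname{int}I)$ is a local minimizer, so $\pi$ maps it into $C$ by (E2). Admissible triples exist: by (E1) and (E2), we may take $F=\theta$, $I=X$ and a global minimizer $\omega$.

*Step 1: a barrier.* Let $(F,I,\omega)$ be admissible. Let $I'\subseteq\operatorname{int}I$ be a compact interval with endpoints outside $C$, and let $H\in C^\infty$ be nonnegative on $I'\times Y$. We claim that

$$\Phi(\cdot,F+\varepsilon H)\ge0\quad\text{on }\pi^{-1}(I')\text{ for all small }\varepsilon>0.\tag{2.7}$$

Indeed, $\Phi(\cdot,F)>0$ on the compact set $\pi^{-1}(\partial I')$, and this persists. A negative minimum over $\pi^{-1}(I')$ would thus be attained in the open set $\pi^{-1}(\operatorname{int}I')$, at a local minimizer. By (E2), it would be a value of $F+\varepsilon H$ on $I'\times Y$. But these values are nonnegative.

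*Step 2: a maximal triple.* Choose an admissible triple $(F,I,\omega)$ for which $\omega$ has the largest possible number of active copies. Put $\bar x:=\pi(\omega)\in C$ and $Y_0:=Y(\omega)$, and let $D$ be the finite set of the active $x_i$.

Choose a compact interval $I_0\subseteq\operatorname{int}I$, with endpoints outside $C$, such that $\bar x\in\operatorname{int}I_0$ and $I_0\cap D\subseteq\{\bar x\}$. Let $\kappa(x)\ge0$ be smooth, positive off $D$, and vanishing to infinite order on $D$. Put $F_0:=F+\varepsilon\kappa\chi_{Y_0}$. By (2.7) and (M2), the triple $(F_0,I_0,\omega)$ is admissible for small $\varepsilon>0$. Moreover,

$$F_0>0\quad\text{on }(I_0\setminus\{\bar x\})\times Y_0.\tag{2.8}$$

Fix a compact neighborhood $U\subseteq\pi^{-1}(\operatorname{int}I_0)$ of $\omega$ on which the active copies of $\omega$ stay active with the same responses.

*Step 3: adding wells near $\bar x$.* We construct functions $F_j$ and nested intervals $I_j$ such that

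$$(F_j,I_j,\omega)\text{ is admissible},\qquad F_j=F_0\text{ on }I_j\times Y,\qquad\Phi(\cdot,F_j)>0\text{ on }U\setminus\pi^{-1}(\operatorname{int}I_j).\tag{2.9}$$

This holds for $j=0$. Assume it for some $j$. Then $\Phi(\cdot,F_j)\ge0$ on $U$. We claim that every zero $\omega'\in U$ of this function satisfies $\pi(\omega')=\bar x$.

By (2.9), $\pi(\omega')\in\operatorname{int}I_j$. Since $Y(\omega')\supseteq Y_0$, the triple $(F_j,I_j,\omega')$ is admissible. By maximality, $\omega'$ has no additional active copy, so $Y(\omega')=Y_0$.

Apply Step 1 with $H:=\chi_{Y\setminus Y_0}$ and an interval $I'$ containing $\pi(\omega')$ in its interior. By (M2), $\Phi(\omega',F_j+\varepsilon H)=0$. So $\omega'$ is a local minimizer for $F_j+\varepsilon H$, and (E2) gives $y\in Y$ with $(F_j+\varepsilon H)(\pi(\omega'),y)=0$. This forces $y\in Y_0$, and then $\pi(\omega')=\bar x$ by (2.8). The claim follows.

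Since $C$ is perfect and nowhere dense, we can choose:

- a point $\delta_j\in(C\cap\operatorname{int}I_j)\setminus\{\bar x\}$;
- a compact interval $I_{j+1}\subseteq(\operatorname{int}I_j)\setminus\{\delta_j\}$ of length at most $2^{-j}$, with $\bar x$ in its interior and endpoints outside $C$;
- a smooth function $\beta_j(x)\ge0$ with $\beta_j(\delta_j)=1$ and compact support in $(\operatorname{int}I_j)\setminus I_{j+1}$.

Put $F_{j+1}:=F_j-\varepsilon_j\beta_j$. For small $\varepsilon_j>0$, the following hold.

- Step 1 gives $\Phi(\cdot,F_{j+1})\ge0$ on $\pi^{-1}(I_{j+1})$.
- The support of $\beta_j$ misses $D$, so $\Phi(\omega,F_{j+1})=0$ by (M2).
- By the claim, $\Phi(\cdot,F_j)>0$ on the compact set $U\setminus\pi^{-1}(\operatorname{int}I_{j+1})$, and this persists for $F_{j+1}$.

Thus (2.9) holds for $j+1$. We also choose $\varepsilon_j$ so small that $\varepsilon_j\|\beta_j\|_{C^j}\le2^{-j}$.

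*Step 4: the limit.* The function $F_\infty:=F_0-\sum_j\varepsilon_j\beta_j$ is of class $C^\infty$. At any given point, $F_\infty-F_j$ vanishes to infinite order for all large $j$. For $x\ne\bar x$, this holds because the intervals $I_j$ shrink to $\bar x$. For $x=\bar x$, it follows by termwise differentiation.

Each $\omega'\in U$ has finitely many active copies. So (M2) gives $\Phi(\omega',F_\infty)=\Phi(\omega',F_j)\ge0$ for large $j$, with equality for $\omega'=\omega$. Hence $\omega$ is a local minimizer for $F_\infty$, with value $0$.

On the other hand, $F_\infty(\delta_j,y)=-\varepsilon_j<0$ for $y\in Y\setminus Y_0$, and $\delta_j\to\bar x$. So $(\bar x,0)$ is not a local Pareto optimal solution. This contradicts (E2). $\square$

In particular, analyticity cannot be replaced by $C^\infty$ smoothness in Theorem 2.5.

### 2.3. Optimality conditions

Let $N$ and $D^*$ denote the Mordukhovich normal cone and coderivative. The necessary condition in [15, Theorem 2.3] is

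$$-\nabla_xF(\bar x,\bar y)\in D^*S(\bar x|\bar y)(\nabla_yF(\bar x,\bar y))+N_X(\bar x).\tag{2.10}$$

It is obtained there for closed and locally bounded $S$, assuming that

$$D^*S(\bar x|y)(0)\cap(-N_X(\bar x))=\{0\}\tag{2.11}$$

for all $y\in S(\bar x)$ with $F(\bar x,y)=\bar z$.

Call $\omega\in Z$ *Fréchet stationary* if $J(\omega')\ge J(\omega)-o(\|\omega'-\omega\|)$ as $\omega'\to\omega$ in $Z$. This first-order condition turns out to characterize local optimality.

**Theorem 2.7.** *Let $d=1$, $\rho>0$, $(\bar x,\bar y)\in M$ and $\bar z:=F(\bar x,\bar y)$.*

*(a) The pair $(\bar x,\bar z)$ is a local Pareto optimal solution of $(\mathrm P_s)$ if and only if $\omega(\bar x,\bar y,r)$ is Fréchet stationary for some $r>0$.*

*(b) This stationarity implies (2.10), provided that $F\in C^1$, the sets $X$ and $\operatorname{gph}S$ are closed, and (2.11) holds at $y=\bar y$.*

*Proof.* In (a), necessity follows from Theorem 2.2(b). For sufficiency, take $(x',y')\in M$ with $\|x'-\bar x\|\le r$. Let $\omega_\mu$ have center $\bar x$, radius $r$, weights $(1-\mu,\mu,0)$ and copies $(\bar x,\bar y)$ and $(x',y')$. Since $d=1$, the point $\omega_\mu$ is affine in $\mu$, and

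$$J(\omega_\mu)=\bar z+\mu\,(F(x',y')-\bar z).$$

Stationarity gives $F(x',y')\ge\bar z$, which is (1.2).

For (b), part (a) shows that $(\bar x,\bar y)$ is a local solution of $(\mathrm P)$. We conclude as in [15, (2.15)–(2.16)]. Fermat's rule gives $-\nabla F(\bar x,\bar y)\in N_M(\bar x,\bar y)$. Under (2.11), the intersection rule [11, Theorem 6.42] gives

$$N_M(\bar x,\bar y)\subseteq N_{\operatorname{gph}S}(\bar x,\bar y)+N_X(\bar x)\times\{0\}.$$

Together these yield (2.10). $\square$

Part (a) needs no qualification condition and, unlike (2.10), it is also sufficient; see Example 4.1. It is not easier to verify, however. Like Weierstrass' condition, it compares $(\bar x,\bar y)$ with responses far from $\bar y$.

## 3. MULTIOBJECTIVE BILEVEL OPTIMIZATION

Let $F$ and $f$ now take values in $\mathbb R^{l_1}$ and $\mathbb R^{l_2}$, and let $S(x)$ be the set of weakly efficient points of $f(x,\cdot)$ on $K(x)$. A pair $(\bar x,\bar z)$ with $\bar x\in X$ and $\bar z\in\mathcal F(\bar x)$ is a local Pareto optimal solution of $(\mathrm P_s)$ if, for some neighborhood $U$ of $\bar x$,

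$$\big[(x,y)\in M,\ x\in U,\ F(x,y)\le\bar z\big]\implies F(x,y)=\bar z.$$

The equivalence in [15, Theorem 3.1] covers $l_1=1$. To treat arbitrary $l_1$ and $l_2$, we combine our construction with the classical efficiency test of Wendell and Lee [14].

Replace the objective in (2.2) by the vector of the $l_2^3$ functions

$$\sum_{i=1}^3f_{a_i}^\sharp(s_i,\xi_i,\eta_i),\qquad(a_1,a_2,a_3)\in\{1,\dots,l_2\}^3,$$

and let the follower choose a weakly efficient point.

The feasible set is again (2.3). To see this, consider a feasible change of $\eta$, and let $\Delta_{ia}$ be the resulting change of $f_a^\sharp$ in block $i$. All the objectives decrease strictly if and only if $\sum_i\max_a\Delta_{ia}<0$. Such a change exists if and only if some single block can be strictly improved in all its components.

Let $J$ be formed as before from the scalar function $\sigma:=F_1+\dots+F_{l_1}$. Consider the standard multiobjective bilevel program with coupling constraints

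$$\min_{z,\omega}\ (z,J(\omega))\in\mathbb R^{l_1+1}\quad\text{s.t.}\quad\omega\in Z,\quad F^\sharp(s_i,\xi_i,\eta_i)\le s_i^d\,z\quad(i=1,2,3).\tag{3.1}$$

**Theorem 3.1.** *For arbitrary data, $(\bar x,\bar z)$ is a local (resp. global) Pareto optimal solution of $(\mathrm P_s)$ if and only if $(\bar x,\bar z)=(x_i,F(x_i,y_i))$ for an active copy of a locally (resp. globally) efficient point of (3.1).*

*Proof.* Let $(z,\omega)$ be locally efficient. With $z$ fixed, $\omega$ is a local solution of the scalar problem $(\widetilde{\mathrm P})$ built from $\sigma$ and

$$M_z:=\{(x,y)\in M:F(x,y)\le z\}.$$

By Theorem 2.2(a), each active copy satisfies $\sigma(x,y)\ge\sigma(x_i,y_i)$ for all $(x,y)\in M_z$ with $x$ near $x_i$. A point of $M$ that dominates $(x_i,y_i)$ would lie in $M_z$ and have a smaller value of $\sigma$. Hence no such point exists with $x$ near $x_i$.

Conversely, let $(\bar x,\bar z)$ be a local Pareto optimal solution with $\bar z=F(\bar x,\bar y)$ and $\bar y\in S(\bar x)$. Put $\bar\omega:=\omega(\bar x,\bar y,0)$. Suppose that $(z,\omega)$ is feasible, close to $(\bar z,\bar\omega)$, and satisfies $(z,J(\omega))\le(\bar z,J(\bar\omega))$. Its active copies satisfy $x_i\in U$ and $F(x_i,y_i)\le z\le\bar z$. Hence $F(x_i,y_i)=z=\bar z$, and (2.4) gives $J(\omega)\ge J(\bar\omega)$. The two objective vectors therefore coincide, and $(\bar z,\bar\omega)$ is locally efficient.

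The global statements follow in the same way, with all neighborhoods replaced by the whole space. $\square$

## 4. NUMERICAL ILLUSTRATIONS

Both examples use $d=1$ and $B=X$, and are computed by hand.

**Example 4.1** (removing a spurious decision). For (1.1), we have $S(x)=\{0\}$ if $x<0$, $S(0)=[0,1]$, and $S(x)=\{1\}$ if $x>0$.

Near $(0,\tfrac12)$, the graph of $S$ is a vertical segment, so $D^*S(0|\tfrac12)(0)=\mathbb R$. Also $N_X(0)=\{0\}$. Thus (2.10) and (2.11) hold at this point, although $0$ does not solve $(\mathrm P_o)$ locally.

In $(\widetilde{\mathrm P})$, take center $0$, radius $r\in(0,1]$, weights $(1-\mu,\mu,0)$ and copies $(0,\tfrac12)$ and $(-r,0)$. Then $J=-\mu r$. Hence $\omega(0,\tfrac12,r)$ is not Fréchet stationary. The choice $\mu=r\downarrow0$ shows that $\omega(0,\tfrac12,0)$ is not a local solution either. By Theorem 2.2, every active copy of every local solution equals $(-1,0)$. $\square$

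**Example 4.2** (the role of the penalty). Let $X=\{0\}$, $K(0)=[0,1]$, $f=0$ and $F(x,y)=3y-4y^2$. The response $y=0$ is a local solution of $(\mathrm P)$, but the optimistic response is $y=1$, with value $-1$.

Consider the point with weights $(\tfrac13,\tfrac13,\tfrac13)$ and all three responses equal to $0$. Without the product term in $J$, it would be a spurious local solution. With this term, the weights $(\tfrac13+t,\tfrac13-t,\tfrac13)$ give

$$J=\tfrac19\big(\tfrac19-t^2\big)^2,$$

which decreases to $0$ as $t$ increases from $0$ to $\tfrac13$. The second copy is then inactive. Inserting the response $y=1$ with weight $\mu$, as in Lemma 2.1, gives

$$J=-\mu+\tfrac4{81}\mu^2(1-\mu)^4,$$

which decreases to $-1$ as $\mu$ increases from $0$ to $1$. So a continuous descent path leads to the optimistic response. $\square$

## 5. DISCUSSION

The original optimistic problem can be written as a standard optimistic program with the same local solutions, in the sense of Theorem 2.2, for about three times as many variables. Under the hypotheses of Corollary 2.4(a), it can even be written as a single-level program with complementarity constraints.

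These are results about formulations, and we make no claim of computational efficiency. Recognizing an optimistic response is in general a global problem. In $(\widetilde{\mathrm P})$ that difficulty sits at the points where a weight vanishes, because the feasible directions there include all responses to nearby decisions. We do not assert that standard constraint qualifications hold at these points. Local solutions are usually not isolated, and spurious stationary points can remain, such as the starting point of Example 4.2.

Theorem 2.6 concerns compact models satisfying (M1) and (M2). It does not cover reformulations that use global information on $F$, for example by placing $F$ in the follower's problem. It remains open whether a compact model with finitely many copies can also exclude all spurious Mordukhovich-stationary points for arbitrary smooth data.
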